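# Near-Optimal Deterministic Sketches for Ridge Regression That Mix Few Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset for ridge regression replaces an $n\times d$ matrix $A$ of examples and an $n\times d'$ matrix $B$ of labels by $SA$ and $SB$, where each row of $S$ has one non-zero entry. For $d'=O(\mathtt{sd}_\lambda)$, where $\mathtt{sd}_\lambda$ is the statistical dimension, $O(\mathtt{sd}_\lambda/\epsilon)$ rows give a $(1+\epsilon)$-approximate solution and $O(d^2)$ rows give an exact one. We ask how many rows are needed when each row of $S$ may have $t$ non-zero entries, chosen with full knowledge of the input.

We show that, up to logarithmic factors, mixing divides the exact bound by $t$, and that this is all it can do in the worst case. We give a deterministic polynomial time algorithm that preserves the covariance matrix of any $d$-dimensional data set exactly with $O((d^2/t)\log(2d/t))$ rows, for every $1\le t\le d$, and we show that $\Omega(d^2/t)$ rows are necessary. For ridge regression with $\lambda>0$, let $K=\mathtt{sd}_\lambda/\epsilon$ and $\bar d=\min(d,K)$. For $1\le t\le\bar d$, the optimal number of rows is $\min(K,\bar dd'/t)$ up to logarithmic factors. In particular, for constant $\epsilon$ and $d'=\Theta(\mathtt{sd}_\lambda)$, coresets remain optimal up to an absolute constant against sketches whose rows each combine a nearly linear (in $\mathtt{sd}_\lambda$) number of examples.

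## 1 Introduction

There are two standard ways to shrink a large regression problem. One can keep a weighted subset of the examples, called a coreset, or one can form dense linear combinations of them, as in a QR decomposition. Dense combinations give fewer rows. A coreset, on the other hand, keeps sparse data sparse, and each of its rows can be traced to the data. These advantages degrade by only a factor of $t$ if each row of the summary combines $t$ examples, which suggests asking what lies between the two methods.

Let $A\in\mathbb R^{n\times d}$, $B\in\mathbb R^{n\times d'}$ and $\lambda\ge0$, and write
$$\mathrm{cost}(X)=\|AX-B\|_F^2+\lambda\|X\|_F^2,\qquad \mathrm{OPT}=\min_X\mathrm{cost}(X).$$
We call a matrix $S$ with $n$ columns an *$\epsilon$-sketch* if every minimizer $\tilde X$ of
$$\|SAX-SB\|_F^2+\lambda\|X\|_F^2$$
satisfies $\mathrm{cost}(\tilde X)\le(1+\epsilon)\mathrm{OPT}$. A $0$-sketch is *exact*. We call $S$ *$t$-mixing* if each of its rows has at most $t$ non-zero entries. The positions and values of these entries may depend arbitrarily on $A$, $B$ and $\lambda$. Coresets are the case $t=1$. Our question is how the least number of rows of a $t$-mixing $\epsilon$-sketch depends on $t$.

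Kacham and Woodruff (2020) proved that $\Theta(\mathtt{sd}_\lambda/\epsilon)$ is the right size for $t=1$, but their hard instance does not survive mixing. It consists of $d$ blocks, each with $\Theta(1/\epsilon)$ examples sharing one feature vector. Replacing $g\le t$ examples from a block by their sum divided by $\sqrt g$ changes neither $A^TA$ nor $A^TB$. This gives an exact sketch with $O(d+d/(\epsilon t))$ rows. One might therefore expect mixing to save a factor of $t$ in general. We show that this is false for the approximate bound and, up to a logarithm, true for the exact bound.

### 1.1 Previous Work

Deterministic coresets for least squares are usually built on the sparsification theorem of Batson, Spielman and Srivastava (BSS) (Batson et al., 2012); see Boutsidis et al. (2013). Kacham and Woodruff (2020) obtain $O((\mathtt{sd}_\lambda+d')/\epsilon)$ rows for ridge regression. Later work gives randomized coresets of size independent of $d'$ for $\ell_p$ regression (Woodruff and Yasuda, 2024) and deterministic sparsifiers obeying additional linear constraints (Lau et al., 2025). Carathéodory's theorem preserves the covariance matrix with $O(d^2)$ rows (Maalouf et al., 2019), and Zhang (2026) determines the threshold for exact recovery in multi-response least squares. All of these results concern $t=1$.

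For $t>1$, the best general bound that we know how to extract from earlier work uses the rank bound of Barvinok (1995) and Pataki (1998). Split a Carathéodory coreset into $O(d^2/t)$ blocks of $t$ rows, and give each block a positive semidefinite weight matrix. At an extreme point of the covariance-preserving choices, the squared ranks sum to $O(d^2)$. By Cauchy–Schwarz this yields $O(d^2/\sqrt t)$ rows. Our algorithm improves $\sqrt t$ to $t$, up to a logarithm.

Random sketches whose rows combine a few examples have been used for kernel ridge regression (Chen and Yang, 2021), and sparse sketches have been learned from data (Indyk et al., 2019). The lower bounds of Nelson and Nguyen (2014) and Pilanci and Wainwright (2016) need the sketch to be independent of the subspace or of the label noise. They do not apply to a sketch optimized for the input at hand.

Our proofs use several known ideas. Lemma 2.1 is a second-moment form of Maurey's empirical method (Pisier, 1981). Repeatedly approximating the current error with geometrically decreasing weights appears in the golfing scheme of Gross (2011) and in the approximate Carathéodory theorem for interior points of Mirrokni et al. (2017). Reserving a structure that removes any small final error follows the absorption method (Rödl et al., 2006). Our lower bound counts sign patterns of polynomials, a tool that Bartlett et al. (2022) applied to prove generalization bounds for learned sketches.

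### 1.2 Our Contributions

Our first result extends the Carathéodory coreset to mixtures of $t$ rows.

**Theorem 1.1.** *Let $C$ have rank $D$, and let $R$ have rank $m\ge1$ with $\mathtt{range}(R)\subseteq\mathtt{range}(C)$. For every integer $t\ge1$, a deterministic polynomial time algorithm finds a $t$-mixing matrix $S$ with*
$$O\left(m+\frac{Dm}{t}\log\left(2+\frac Dt\right)\right)$$
*rows such that $C^TS^TSR=C^TR$. With at most $D$ further rows, one can also ensure $\mathtt{rank}(SC)=D$.*

Taking $R=C=[A,B]$ preserves the whole covariance matrix. Such a sketch is exact for all $\lambda$ at once, and sketches of different data sets can be stacked without error. Taking $R$ to be the optimal residual gives a smaller exact sketch for one value of $\lambda$.

We next show that a sketch with substantially fewer rows than a coreset needs almost as many non-zero entries as an exact sketch.

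**Theorem 1.2.** *There is an absolute constant $c>0$ with the following property. Let $\lambda\ge0$, $\epsilon>0$, $d,d'\ge1$, $K=d/((1+\lambda)\epsilon)$ and $\max(d,4)\le n\le cK$. There are $A\in\mathbb R^{n\times d}$ with $\mathtt{sd}_\lambda(A)=d/(1+\lambda)$ and $B\in\mathbb R^{n\times d'}$ for which every $\epsilon$-sketch has either more than $cn$ rows or more than*
$$\frac{c\,d\,\min\{n,\ d'\log(K/n)\}}{\log K}$$
*non-zero entries.*

Together these answer our question up to logarithmic factors.

**Theorem 1.3.** *Let $\lambda>0$ and $1\le d'\le s\le d$, and let $\epsilon>0$ be at most a sufficiently small constant. Put $K=s/\epsilon$ and $\bar d=\min(d,K)$, and let $1\le t\le\bar d$. Let $k^*$ be the least number such that every input with $d$ features, $d'$ responses and $\mathtt{sd}_\lambda\le s$ has a $t$-mixing $\epsilon$-sketch with at most $k^*$ rows. Then*
$$\Omega\left(\min\left\{K,\ \frac{\bar dd'}{t\log K}\right\}\right)\le k^*\le O\left(\min\left\{K,\ \frac{\bar dd'}{t}\log\frac{2\bar d}{t}\right\}\right).$$
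*The upper bound is attained in deterministic polynomial time. For $\lambda=0$, the same holds with $s=d$ and with $d$ added to both bounds.*

For example, take ordinary regression with $d'=d$. The optimal number of rows stays at $\Theta(d/\epsilon)$ for all $t\le\epsilon d/\log(d/\epsilon)$. Beyond that point it is $d^2/t$ up to logarithmic factors, and with that many rows the sketch can be exact. The same trade-off holds for subspace embeddings (Corollaries 2.5 and 4.4).

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $M^+$ for the pseudo-inverse of $M$. Logarithms are natural. A matrix $S$ is an $\eta$-subspace embedding for $\mathtt{range}(C)$ if
$$(1-\eta)C^TC\preceq C^TS^TSC\preceq(1+\eta)C^TC.$$
Running times count exact operations on real numbers, including square roots.

### 1.4 Preliminaries

#### 1.4.1 Statistical Dimension

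If $A$ has non-zero singular values $\sigma_i$, then $\mathtt{sd}_\lambda(A)=\sum_i\sigma_i^2/(\sigma_i^2+\lambda)$.

**Theorem 1.4** (Kacham and Woodruff, 2020, Theorems 2.5 and 3.1)**.** *Let $0<\epsilon\le1$. A $1$-mixing $\epsilon$-sketch with $O((\mathtt{sd}_\lambda+d')/\epsilon)$ rows can be found in deterministic polynomial time. For $\lambda=0$, every $\sqrt{\epsilon/4}$-subspace embedding for $\mathtt{range}([A,B])$ is an $\epsilon$-sketch.*

#### 1.4.2 Spectral Sparsification

In both of the following theorems, the weights can be found in deterministic polynomial time.

**Theorem 1.5** (Batson et al., 2012)**.** *Let $T=\sum_iy_iy_i^T$ with $y_i\in\mathbb R^D$, and let $0<\eta<1$. There are weights $w_i\ge0$, of which $O(D/\eta^2)$ are non-zero, with $(1-\eta)T\preceq\sum_iw_iy_iy_i^T\preceq(1+\eta)T$.*

**Theorem 1.6** (Dual set sparsification; Boutsidis et al., 2014)**.** *Let $\sum_iv_iv_i^T=I_m$ and $\sum_iu_iu_i^T=I_D$, with the same index set, and let $r>m$ be an integer. There are weights $w_i\ge0$, at most $r$ of them non-zero, with*
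$$\sum_iw_iv_iv_i^T\succeq(1-\sqrt{m/r})^2I,\qquad \sum_iw_iu_iu_i^T\preceq(1+\sqrt{D/r})^2I.$$

#### 1.4.3 Sign Patterns and Concentration

**Theorem 1.7** (Warren, 1968; in this form, Goldberg and Jerrum, 1995)**.** *Let $p\ge z\ge1$ and $\Delta\ge1$. A list of $p$ real polynomials of degree at most $\Delta$ in $z$ variables takes at most $(8e\Delta p/z)^z$ sign patterns in $\{-,0,+\}^p$.*

**Theorem 1.8** (see Meckes, 2019, Theorem 5.17)**.** *If $f:SO(n)\to\mathbb R$ is $1$-Lipschitz in the Frobenius norm, then under Haar measure $\Pr[f\ge\mathbb Ef+u]\le e^{-(n-2)u^2/24}$ for all $u>0$.*

We also use the Chernoff bound $\Pr[\chi_h^2\le\beta h]\le(e\beta)^{h/2}$, valid for $0<\beta<1$, where $\chi^2_h$ is a chi-squared variable with $h$ degrees of freedom.

## 2 Upper Bounds for Exact Sketches

In this section we prove Theorem 1.1. Let $U\in\mathbb R^{n\times D}$ be an orthonormal basis for $\mathtt{range}(C)$. Its rows $u_1,\dots,u_n$ satisfy $\sum_iu_iu_i^T=I$. Let $Q\in\mathbb R^{D\times m}$ be an orthonormal basis for $\mathtt{range}(U^TR)$, and put $P=QQ^T$.

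Call a vector a *mixture* if it is a linear combination of at most $t$ of the $u_i$. A *decomposition of size $k$* of a matrix $M$ is an expression $M=\sum_{a=1}^ky_ay_a^T$ in which every $y_a$ is a mixture. This is the same as writing $M=U^TS^TSU$ for a $t$-mixing $S$ with $k$ rows. Decompositions can be added and multiplied by positive scalars.

It suffices to find a small decomposition of some $M$ with
$$MP=P.\tag{2.1}$$
Indeed, (2.1) gives $U^TS^TSR=MU^TR=U^TR$. If also $M\succ0$, then $\mathtt{rank}(SC)=D$.

The main case is $2\le t<2m$, which we assume in Sections 2.1 and 2.2. Put
$$\tau=\min(t-1,m)\ge t/2,\qquad \rho=\frac1{16}\sqrt{\tau/m}.$$
We first show that mixtures can move $MP$ by about $\rho$ in any prescribed direction. BSS makes an error of only $\rho/8$ with $O(D/\rho^2)=O(Dm/t)$ terms, so each batch of mixtures can cancel the error of the previous batch. A structure set aside at the start then removes the last error exactly.

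### 2.1 Reducing the Error

**Lemma 2.1.** *Let $G\in\mathbb R^{D\times D}$ satisfy $PG=G$ and $\|G\|^2\le\tau/(2m)$. Then*
$$2I+G+G^T+(1-1/\tau)\,GG^T$$
*has a decomposition of size $O(n^3)$, computable in deterministic polynomial time.*

*Proof.* Fix a prime $\pi\in[2n,4n]$. Since $\sum_j\|Pu_j\|^2=m$, the integers $n_j=\lfloor\pi\|Pu_j\|^2/(2m)\rfloor+1$ sum to at most $\pi$. Increase $n_1$ until they sum to $\pi$, and put $p_j=n_j/\pi$. Then $p_j>0$ and $p_j\ge\|Pu_j\|^2/(2m)$.

Choose a map $\phi:\mathbb F_\pi\to\{1,\dots,n\}$ that takes each value $j$ exactly $n_j$ times. For independent uniform $a,b\in\mathbb F_\pi$, the indices $j_l=\phi(a+bl)$, $1\le l\le\tau$, are pairwise independent with distribution $p$. For each $i$ define the random mixture
$$y_i=u_i+\frac1\tau\sum_{l=1}^\tau\frac{\langle u_{j_l},Gu_i\rangle}{p_{j_l}}\,u_{j_l}.$$
Each term of the sum has mean $\sum_ju_ju_j^TGu_i=Gu_i$. By pairwise independence,
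$$\mathbb E\,y_iy_i^T=u_iu_i^T+Gu_iu_i^T+u_iu_i^TG^T+\Big(1-\frac1\tau\Big)Gu_iu_i^TG^T+\sum_j\frac{\langle u_j,Gu_i\rangle^2}{\tau p_j}u_ju_j^T.$$
Summing over $i$ gives
$$\sum_i\mathbb E\,y_iy_i^T=I+G+G^T+\Big(1-\frac1\tau\Big)GG^T+\sum_jc_ju_ju_j^T,\qquad c_j=\frac{\|G^Tu_j\|^2}{\tau p_j}.$$
As $G^T=G^TP$, we have $c_j\le2m\|G\|^2/\tau\le1$. We may therefore add $\sum_j(1-c_j)u_ju_j^T$, which turns the last sum into $I$. Writing each expectation as an average over $(a,b)$ gives a decomposition with $n\pi^2+n$ terms. □

**Lemma 2.2.** *Let $E$ be symmetric with $\|EP\|\le\rho$. In deterministic polynomial time one can find a decomposition of size $O(Dm/\tau)$ of a matrix $M\succ0$ with*
$$\|(I+E-M)P\|\le\rho/4.$$

*Proof.* Put $G=PE(2I-P)$. Then $PG=G$, $\|G\|\le2\rho$, and
$$(G+G^T)P=PEP+(2I-P)EP=2EP.$$
Lemma 2.1 gives a decomposition of
$$T=I+\tfrac12(G+G^T)+\tfrac12(1-1/\tau)GG^T.$$
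Since $\rho\le1/16$, we have $\|(I+E-T)P\|\le2\rho^2\le\rho/8$ and $\|T-I\|<1/2$. Apply Theorem 1.5 to this decomposition with $\eta=\rho/16$. The resulting $M$ is positive definite, has $O(D/\rho^2)$ terms, and satisfies $\|M-T\|\le\rho/8$. □

### 2.2 Removing a Small Error Exactly

In the next lemma, $N_0$ is fixed before the error $F$ is known. It need not be close to a multiple of the identity.

**Lemma 2.3.** *There is a symmetric matrix $N_0$ with $\|N_0\|\le10D/\tau$ and the following property. For every symmetric $F$ with $\|FP\|\le\frac18\sqrt{m/D}$, some matrix $N$ with a decomposition of size $O(Dm/\tau)$ satisfies*
$$NP=(N_0+F)P.$$
*Both $N_0$ and the decomposition can be computed in deterministic polynomial time.*

*Proof.* We choose two matrices whose columns are multiples of single vectors $u_i$. Theorem 1.5 gives $V$ with $O(D)$ columns such that $H=VV^T$ satisfies $\frac12I\preceq H\preceq\frac32I$. Theorem 1.6, with $v_i=Q^Tu_i$ and $r=4m$, gives $W$ with at most $4m$ columns such that $Q^TW$ has rank $m$ and
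$$\|(Q^TW)^+\|\le2,\qquad \|W\|\le\tfrac32\sqrt{D/m}.$$
Split the columns of $W$ into blocks $W_1,\dots,W_q$ of at most $\tau$ columns each, with $q\le5m/\tau$. Define
$$N_0=qH+WW^T.$$
Since $\tau\le m\le D$, we have $\|N_0\|\le\frac32q+\frac94D/m\le10D/\tau$.

Given $F$, put
$$L=W(Q^TW)^+,\qquad Y=FQ-\tfrac12LQ^TFQ,\qquad Z=Y\big((Q^TW)^+\big)^T.$$
Then $Q^TL=I$, the matrix $Q^TY=\frac12Q^TFQ$ is symmetric, and $ZW^T=YL^T$. Hence
$$(ZW^T+WZ^T)Q=Y+LY^TQ=FQ.\tag{2.2}$$
Moreover, $\|L\|\le3\sqrt{D/m}$, so $\|Z\|\le5\sqrt{D/m}\,\|FQ\|\le5/8$.

Split $Z$ into blocks $Z_a$ matching those of $W$. Since $\|Z_a^TH^{-1}Z_a\|\le2(5/8)^2<1$, there is a square matrix $\Lambda_a$ with $\Lambda_a\Lambda_a^T=I-Z_a^TH^{-1}Z_a$. Every column of
$$J_a=\big[\,V+W_aZ_a^TH^{-1}V,\ \ W_a\Lambda_a\,\big]$$
combines at most $\tau+1\le t$ of the $u_i$. The terms quadratic in $Z_a$ cancel in $J_aJ_a^T$, leaving
$$J_aJ_a^T=H+W_aW_a^T+Z_aW_a^T+W_aZ_a^T.$$
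Thus $N=\sum_aJ_aJ_a^T=N_0+ZW^T+WZ^T$ has a decomposition of size $O(qD)$, and (2.2) gives $NP=(N_0+F)P$. □

### 2.3 Constructing the Sketch

When $t\ge2m$, linear algebra suffices and there is no logarithmic loss.

**Lemma 2.4.** *If $t\ge2m$, one can compute a decomposition of size $O(m+Dm/t)$ of a matrix satisfying (2.1). With $D-m$ further terms, the matrix can be made positive definite.*

*Proof.* Choose a basis $b_1,\dots,b_D$ from among the $u_i$ such that $Q^TW$ is invertible for $W=[b_1,\dots,b_m]$. Put $L=W(Q^TW)^{-1}$, so that $Q^TL=I$. Divide $b_{m+1},\dots,b_D$ into $q=\lceil D/(t-m)\rceil$ groups of size at most $t-m$, allowing empty groups.

Expand $Q$ in this basis as $Q=\sum_aY_a$, where the columns of $Y_a$ lie in the span of $W$ and group $a$. The columns of
$$Y_a'=Y_a+L\,(I/q-Q^TY_a)$$
lie in the same span, so they are mixtures. We have $\sum_aY_a'=Q$ and $Q^TY_a'=I/q$. Therefore $M=q\sum_aY_a'(Y_a')^T$ satisfies $MQ=Q$ and has a decomposition of size $qm$.

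The vectors $b_i-LQ^Tb_i$, $i>m$, are mixtures and form a basis of $\ker P$. Adding their outer products to $M$ preserves (2.1) and makes the matrix positive definite. □

*Proof of Theorem 1.1.* Lemma 2.4 covers $t\ge2m$. For $t=1$, keep $D$ linearly independent $u_i$ with weight one. By Carathéodory's theorem for cones, the sum of $u_iu_i^TQ$ over the other indices is a non-negative combination of at most $Dm$ of its terms, which can be found by Gaussian elimination. This gives $M\succ0$ satisfying (2.1).

Now let $2\le t<2m$. Take $N_0$ from Lemma 2.3 and put
$$\theta=\frac{\rho\tau}{10D},\qquad E_0=-\theta N_0,\qquad \ell=\Big\lceil\log_4\big(80(D/\tau)^{3/2}\big)\Big\rceil.$$
Then $\|E_0P\|\le\rho$. For $r=0,\dots,\ell-1$, apply Lemma 2.2 to $E_r$ to obtain $M_r$, and set
$$E_{r+1}=4(I+E_r-M_r).$$
This matrix is symmetric and satisfies $\|E_{r+1}P\|\le\rho$, so the process can continue. With $\alpha=\sum_{r<\ell}4^{-r}$ and $F=4^{-\ell}E_\ell/\theta$, telescoping gives
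$$\sum_{r<\ell}4^{-r}M_r=\alpha I+E_0-4^{-\ell}E_\ell=\alpha I-\theta(N_0+F).$$
By the choice of $\ell$,
$$\|FP\|\le4^{-\ell}\cdot\frac{10D}{\tau}\le\frac18\sqrt{\tau/D}\le\frac18\sqrt{m/D}.$$
Lemma 2.3 therefore supplies $N$ with $NP=(N_0+F)P$. The matrix
$$M=\frac1\alpha\Big(\sum_{r<\ell}4^{-r}M_r+\theta N\Big)$$
satisfies (2.1), and it is positive definite because $M_0$ is. Its decomposition has size $O(\ell Dm/\tau)=O((Dm/t)\log(2+D/t))$. □

**Corollary 2.5.** *Let $C$ have rank $D$ and let $1\le t\le D$. There is a $t$-mixing $S$ with $O((D^2/t)\log(2D/t))$ rows and $C^TS^TSC=C^TC$. For $0<\eta<1$, there is a $t$-mixing $\eta$-subspace embedding for $\mathtt{range}(C)$ with*
$$O\left(\min\left\{\frac D{\eta^2},\ \frac{D^2}t\log\frac{2D}t\right\}\right)$$
*rows.*

*Proof.* Take $R=C$ in Theorem 1.1. For the second claim, use the smaller of this sketch and the one from Theorem 1.5. □

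## 3 Upper Bounds for Ridge Regression

We now apply Theorem 1.1 to the optimal residual, and then combine it with a coreset to bring in the statistical dimension.

**Theorem 3.1.** *Let $[A,B]$ have rank $D$. For $\lambda>0$, an exact $t$-mixing sketch with*
$$O\left(d'+\frac{Dd'}t\log\left(2+\frac Dt\right)\right)$$
*rows can be found in deterministic polynomial time. For $\lambda=0$, at most $D$ further rows suffice.*

*Proof.* Let $X^*$ be optimal and put $R=B-AX^*$. The normal equations say that $A^TR=\lambda X^*$. If $R\ne0$, apply Theorem 1.1 with $C=[A,B]$ and $m\le d'$. If $R=0$, take $S=0$ when $\lambda>0$, and select a row basis of $C$ when $\lambda=0$. In every case,
$$A^TS^TS(B-AX^*)=\lambda X^*,$$
so $X^*$ minimizes the sketched objective.

For $\lambda>0$, the minimizer is unique. For $\lambda=0$, we arrange $\mathtt{rank}(SC)=D$, so that $S$ is injective on $\mathtt{range}(A)$. Every minimizer $\tilde X$ satisfies $SA\tilde X=SAX^*$, and hence $A\tilde X=AX^*$. □

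*Proof of the upper bound in Theorem 1.3.* Theorem 1.4 gives a $1$-mixing $\epsilon$-sketch $S_0$ with $O(K)$ rows, which is the first term of the minimum.

The matrix $[S_0A,S_0B]$ has rank $O(\bar d)$. Let $S_1$ be the exact sketch that Theorem 3.1 gives for this smaller problem. Then $S_1S_0$ is $t$-mixing. Every minimizer of its objective also minimizes the objective of $S_0$, so it is an $\epsilon$-sketch for $(A,B)$. As $t\le\bar d$, it has $O((\bar dd'/t)\log(2\bar d/t))$ rows, plus $O(d)$ when $\lambda=0$. □

## 4 Lower Bounds for Multi-Response Ridge Regression

Our hard instance has a random matrix $A$ with orthonormal columns and independent Gaussian labels. A fixed sketch with few rows succeeds with probability exponentially small in $dd'$, and we take a union bound over all sparse sketches. The entries of a sketch are unbounded and may cancel one another, so we do not discretize them. We instead discretize bounded matrices that depend rationally on them.

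**Lemma 4.1.** *Let $4\le n\le K$ and $z\ge0$. Let $\mathcal S$ be a set of matrices with $n$ columns, at most $n$ rows, no zero row, and at most $z$ non-zero entries. Associate with each $S\in\mathcal S$ a matrix $\Phi_S\in\mathbb R^{n\times n}$ with $\|\Phi_S\|\le1$. Suppose that for each support there are polynomials $f_{ab}$ and $g$ of degree at most $4n^2$ in the non-zero entries, such that $g(S)>0$ and $(\Phi_S)_{ab}=f_{ab}(S)/g(S)$ for all $S\in\mathcal S$ with that support.*

*Then there is $\mathcal S'\subseteq\mathcal S$ of size at most $K^{C_0z}$, where $C_0$ is an absolute constant, such that every $S\in\mathcal S$ satisfies $\|\Phi_S-\Phi_{S'}\|\le1/K$ for some $S'\in\mathcal S'$.*

*Proof.* There are at most $(n^2+1)^z$ supports, and each determines the number of rows. Fix one. Consider the polynomials $f_{ab}-\xi g$, where $\xi$ ranges over the multiples of $1/\lceil nK\rceil$ in $[-1,1]$. There are between $n^2$ and $5n^3K$ of them, in at most $\min(z,n^2)$ variables. By Theorem 1.7, they take $K^{O(z)}$ sign patterns.

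Keep one member of $\mathcal S$ for each support and pattern that occurs. If $S$ and $S'$ have the same support and pattern, corresponding entries of $\Phi_S$ and $\Phi_{S'}$ differ by at most $1/(nK)$. This gives the bound on the operator norm. □

Write $\Pi_S$ for the orthogonal projection onto the row space of $S$. We first choose $A$ so that no small sparse sketch captures much of its column space.

**Lemma 4.2.** *Let $c>0$ be a sufficiently small constant and let $\max(d,4)\le n\le K$. There is $A\in\mathbb R^{n\times d}$ with orthonormal columns such that $\|\Pi_SA\|_F^2\le d/4$ for every $S$ with at most $cn$ rows and at most $cnd/\log K$ non-zero entries.*

*Proof.* Deleting dependent rows does not change $\Pi_S$, so we may assume $S$ has full row rank. Then $\Pi_S=S^T(SS^T)^{-1}S$ satisfies the hypothesis of Lemma 4.1 with $g=\det(SS^T)$. We obtain at most $e^{C_0cnd}$ representatives $S'$.

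Let $A$ consist of the first $d$ columns of a Haar random element of $SO(n)$. For fixed $S'$, the function $\|\Pi_{S'}A\|_F$ is $1$-Lipschitz. Its second moment is at most $cd$, so its mean is at most $\sqrt d/8$ when $c\le1/64$. Theorem 1.8 gives
$$\Pr\big[\|\Pi_{S'}A\|_F>\sqrt d/4\big]\le e^{-(n-2)d/1536}\le e^{-nd/3072}.$$
If $C_0c<1/3072$, some $A$ avoids this event for every representative. For this $A$ and every admissible $S$,
$$\|\Pi_SA\|_F\le\sqrt d/4+\sqrt d/K\le\sqrt d/2.\qquad\square$$

*Proof of Theorem 1.2.* Put $z=cd\min\{n,d'\log(K/n)\}/\log K$. Fix $A$ from Lemma 4.2, so that $\mathtt{sd}_\lambda(A)=d/(1+\lambda)$. Let $B$ have independent standard Gaussian entries.

Let $\mathcal S$ consist of the matrices with at most $cn$ rows, no zero row and at most $z$ non-zero entries, for which $A^TS^TSA+\lambda I$ is invertible. We allow the matrix with no rows. It suffices to find $B$ for which no member of $\mathcal S$ is an $\epsilon$-sketch. Indeed, zero rows can be deleted, and if invertibility fails, then $\lambda=0$ and the sketched problem has minimizers of arbitrarily large cost.

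*The error of a sketch.* The optimum is $X^*=A^TB/(1+\lambda)$, and $\mathrm{cost}(X)-\mathrm{OPT}=(1+\lambda)\|X-X^*\|_F^2$. For $S\in\mathcal S$, define
$$N_S=(1+\lambda)(A^TS^TSA+\lambda I)^{-1}A^TS^TS-A^T.$$
The sketched solution has excess cost $\|N_SB\|_F^2/(1+\lambda)$. Since $\mathrm{OPT}\le\|B\|_F^2$, an $\epsilon$-sketch must satisfy
$$\|N_SB\|_F^2\le\frac dK\|B\|_F^2.\tag{4.1}$$

As $S(I-\Pi_S)=0$, we have $N_S(I-\Pi_S)=-A^T(I-\Pi_S)$. Therefore
$$N_SN_S^T\succeq N_S(I-\Pi_S)N_S^T=I-A^T\Pi_SA.$$
The positive semidefinite matrix $A^T\Pi_SA$ has trace at most $d/4$, so at most $d/2$ of its eigenvalues exceed $1/2$. Thus at least $d/2$ eigenvalues of $N_SN_S^T$ are at least $1/2$. Define
$$\Phi_S=I-(I+N_S^TN_S)^{-1}.$$
Then $0\preceq\Phi_S\preceq I$ and $\Phi_S\preceq N_S^TN_S$, and at least $d/2$ eigenvalues of $\Phi_S$ are at least $1/3$.

*Reduction to finitely many sketches.* Let $\delta=\det(A^TS^TSA+\lambda I)$ and $\tilde N=\delta N_S$. By Cramer's rule, $\delta$ and the entries of $\tilde N$ are polynomials of degree at most $2d$ in the entries of $S$. We have
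$$\Phi_S=I-\delta^2(\delta^2I+\tilde N^T\tilde N)^{-1}.$$
Hence Lemma 4.1 applies with $g=\det(\delta^2I+\tilde N^T\tilde N)>0$, all degrees being at most $4dn\le4n^2$. It gives a set $\mathcal S'$, independent of $B$, with
$$|\mathcal S'|\le K^{C_0z}\le(K/n)^{C_0c\,dd'}.$$

Suppose that $\|B\|_F^2\le2nd'$ and that some $S\in\mathcal S$ satisfies (4.1). Its representative $S'$ then satisfies
$$\operatorname{tr}(B^T\Phi_{S'}B)\le\frac{d+1}K\|B\|_F^2\le\frac{4n}K\,dd'.\tag{4.2}$$

*The union bound.* For fixed $S'$, rotational invariance shows that the left side of (4.2) is at least one third of a $\chi^2_h$ variable, where $h=\lceil d/2\rceil d'\ge dd'/2$. Since $n/K\le c$, for small $c$ the probability of (4.2) is at most
$$\Pr\Big[\chi_h^2\le\frac{24n}Kh\Big]\le\Big(\frac{24en}K\Big)^{dd'/4}\le\Big(\frac nK\Big)^{dd'/8}.$$
Take $c$ small enough that also $C_0c\le1/16$ and $c^{1/16}<1/2$. The probability that (4.2) holds for some $S'\in\mathcal S'$ is then at most $(n/K)^{dd'/16}<1/2$. By Markov's inequality, $\|B\|_F^2\le2nd'$ with probability at least $1/2$. So there is a $B$ for which no $S\in\mathcal S$ satisfies (4.1). □

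*Proof of the lower bound in Theorem 1.3.* Let $c$ be the constant of Theorem 1.2, and put
$$n=\lfloor cK/2\rfloor,\qquad d_0=\min(d,n),\qquad \lambda_0=2d_0/s-1.$$
For sufficiently small $\epsilon$, we have $n\ge4s$. It follows that $d_0\ge s$, $\lambda_0>0$, $n\ge d'$ and $d_0=\Omega(\bar d)$.

Apply Theorem 1.2 with $d_0$ features and regularizer $\lambda_0$, so that its parameter is $K/2$. On the resulting instance, a $t$-mixing $\epsilon$-sketch with $k$ rows has $k=\Omega(K)$ or $kt=\Omega(\bar dd'/\log K)$. Multiply $A$ by $\sqrt{\lambda/\lambda_0}$ and append $d-d_0$ zero columns. This gives an instance with regularizer $\lambda$, statistical dimension $s/2$ and the same $\epsilon$-sketches.

For $\lambda=0$, apply Theorem 1.2 directly with $n=\lfloor cK\rfloor$. Here $SA$ must have rank $d$, so we also have $k\ge d$. □

For exact sketches, the logarithm in the lower bound disappears.

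**Corollary 4.3.** *For every $\lambda\ge0$ and $d,d'\ge1$, there is an input on which every exact $t$-mixing sketch has $\Omega(dd'/t)$ rows. Preserving the covariance matrix of $D$-dimensional data requires $\Omega(D^2/t)$ rows in the worst case.*

*Proof.* In Theorem 1.2, take $n$ large and choose $\epsilon$ so that $K=n^2$. Once $cn\ge dd'$ and $n\ge d'\log n$, every $\epsilon$-sketch has more than $dd'$ rows or more than $cdd'/2$ non-zero entries. This applies in particular to exact sketches.

A sketch that preserves the covariance matrix of $[A,B]$ is exact. For $D\ge2$, the second claim follows by taking $d=\lceil D/2\rceil$ and $d'=\lfloor D/2\rfloor$. The case $D=1$ is trivial. □

**Corollary 4.4.** *Let $D\ge2$ and let $\eta>0$ be at most a sufficiently small constant. There is a subspace of dimension at most $D$ for which every $t$-mixing $\eta$-subspace embedding has*
$$\Omega\left(\min\left\{\frac D{\eta^2},\ \frac{D^2}{t\log(D/\eta)}\right\}\right)$$
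*rows.*

*Proof.* Apply Theorem 1.2 with $\lambda=0$, $\epsilon=4\eta^2$, $d=\lceil D/2\rceil$, $d'=\lfloor D/2\rfloor$ and $n=\lfloor cK\rfloor$. By Theorem 1.4, an $\eta$-subspace embedding for $\mathtt{range}([A,B])$ is an $\epsilon$-sketch. □

Our bounds leave logarithmic gaps. In particular, we do not know whether $O(D^2/t)$ rows always suffice to preserve the covariance matrix. Our hard instances are also dense, and for $\lambda=0$ some density is necessary. Suppose $d'\le d$ and each row of $A$ has $O(1)$ non-zero entries. If $S_0$ is the coreset of Theorem 1.4, then $A^TS_0^TS_0$ is an $\epsilon$-sketch with $d$ rows and only $O(d/\epsilon)$ non-zero entries.
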